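# The Sharp Regularization Threshold for Centered Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized emphatic temporal-difference learning (RETD) centers the emphatic TD error with an auxiliary scalar, damped by a parameter $c\ge0$. Its known convergence guarantee requires $c\ge\gamma/(1-\gamma)$, which grows with the horizon. We determine the exact requirement. RETD converges almost surely on all problems with $n\ge2$ states, for all linear features, if and only if

$$c\ \ge\ \frac{q-q^n}{1-q^{n+1}},\qquad q=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}} .$$

This threshold is always less than one. Below it, the iterates diverge almost surely, from every initial point, on a problem with a single feature. We also extend RETD to eligibility traces and find, for every $\lambda\in[0,1)$, the exact threshold over all finite problems and the exact threshold of each individual problem. In particular, unregularized centering converges for all features and rewards exactly when the behavior state distribution is stationary for the target policy.

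## 1 Introduction

Off-policy temporal-difference (TD) learning can diverge even with linear features (Baird, 1995). Emphatic TD (ETD) removes this instability by weighting updates with a follow-on trace, which makes the key matrix positive definite (Sutton et al., 2016). Yu (2015) proved that ETD($\lambda$) converges almost surely for stepsizes of order $1/t$. Liu et al. (2025) later derived this from a general ODE theorem.

A separate line of work subtracts a learned scalar from the TD error, as in reward centering (Naik et al., 2024) and Bellman-error centering (Chen et al., 2025). Such corrections perturb the mean dynamics by a low-rank term and can destabilize them. This has been shown for relative TD (Sakha et al., 2026) and differential TD (Antrobius and Zhang, 2026).

The closest work to ours is Chen et al. (2026), who combine emphasis with centering. They give a two-state problem on which centered ETD (CETD) has an indefinite key matrix, and they introduce RETD to damp the auxiliary variable. Their main theorem asserts convergence for $c\ge\gamma/(1-\gamma)$. They describe this condition as conservative and leave eligibility traces to future work. We know of no better published condition. The gap matters because large $c$ switches centering off: on Baird's counterexample their theorem requires $c\ge99$, while their experiment uses $c=0.5$.

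How much regularization is really needed? We answer this by writing the emphatic quadratic form as the expected cost of a target-policy trajectory. Minimizing that cost is a deterministic control problem, which we solve exactly. Its value gives the threshold, and its optimal trajectory gives the worst-case feature.

We make four contributions. First, we replace the sufficient condition for RETD by a necessary and sufficient one, for every discount factor and number of states. Second, we define RETD($\lambda$) and obtain its sharp threshold over all finite problems. Third, we compute the threshold of each individual problem and classify the behavior above, at and below it. Fourth, we prove necessity for the sampled iterates themselves, even when the follow-on trace has infinite variance.

## 2 Preliminaries

Consider a finite Markov decision process with discount $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$. Write $P$ for the transition matrix of $\pi$, $r_\pi$ for its expected rewards, and $v_\pi=(I-\gamma P)^{-1}r_\pi$. Let $d>0$ be the stationary distribution of $\mu$, and set $\|x\|_d^2=\sum_s d(s)x(s)^2$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and need not have full rank. A possibly nonsymmetric matrix is called positive definite if its quadratic form is.

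Along a trajectory of $\mu$, put

$$\phi_t=\phi(S_t),\qquad \rho_t=\frac{\pi(A_t\mid S_t)}{\mu(A_t\mid S_t)},\qquad \delta_t=R_{t+1}+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t .$$

For $\lambda\in[0,1)$, the emphatic traces of Sutton et al. (2016) start from $F_0=1$, $e_0=\phi_0$ and satisfy

$$F_{t+1}=1+\gamma\rho_tF_t,\qquad e_{t+1}=\gamma\lambda\rho_te_t+\bigl(\lambda+(1-\lambda)F_{t+1}\bigr)\phi_{t+1}. \tag{1}$$

Since $\gamma\lambda\rho_tF_t+\lambda+(1-\lambda)F_{t+1}=F_{t+1}$, induction shows that

$$e_t/F_t\ \text{ is a convex combination of }\phi_0,\dots,\phi_t. \tag{2}$$

Define

$$f=(I-\gamma P^\top)^{-1}d,\qquad m=\lambda d+(1-\lambda)f,\qquad M=\operatorname{diag}(m),$$

$$N=(I-\gamma\lambda P)^{-1},\qquad K=MN(I-\gamma P).$$

From $\gamma f^\top P=f^\top-d^\top$ we get $m^\top N=f^\top$. Hence

$$\mathbf 1^\top K=d^\top,\qquad K\mathbf 1=\nu:=\frac{1-\gamma}{1-\gamma\lambda}\,m,\qquad \mathbf 1^\top\nu=1. \tag{3}$$

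## 3 Regularized Emphatic TD with Eligibility Traces

For $c\ge0$, we define RETD($\lambda$) by

$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_t(\rho_t\delta_te_t-\omega_t\phi_t),\\ \omega_{t+1}&=\omega_t+\alpha_t\bigl(\rho_t\delta_tF_t-(1+c)\omega_t\bigr).\end{aligned} \tag{4}$$

At $\lambda=0$ we have $e_t=F_t\phi_t$, so (4) is exactly the RETD of Chen et al. (2026). Setting $c=0$ as well gives CETD.

### 3.1 The key matrix of RETD($\lambda$)

Stack the variables as $z_t=(\theta_t,\omega_t)$ and the traces as $w_t=(e_t,F_t)$. Then

$$z_{t+1}=z_t+\alpha_t(h_t-G_tz_t), \tag{5}$$

where

$$h_t=\rho_tR_{t+1}w_t,\qquad G_t=\begin{bmatrix}\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top&\phi_t\\ \rho_tF_t(\phi_t-\gamma\phi_{t+1})^\top&1+c\end{bmatrix}.$$

Appendix A.2 shows that the long-run means are

$$h=\begin{bmatrix}\Phi^\top Kv_\pi\\ d^\top v_\pi\end{bmatrix},\qquad G=\begin{bmatrix}\Phi^\top K\Phi&\Phi^\top d\\ d^\top\Phi&1+c\end{bmatrix}. \tag{6}$$

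Positive definiteness of $G$ thus depends on how $x^\top Kx$ compares with $(d^\top x)^2$.

## 4 The Critical Regularization

Chen et al. (2026) make this comparison through row and column sums, the technique used for ETD by Sutton et al. (2016). We use trajectories instead.

### 4.1 A trajectory analysis

For a bounded real sequence $(x_t)_{t\ge0}$, define

$$y_t=\gamma(1-\lambda)\sum_{k\ge0}(\gamma\lambda)^kx_{t+1+k},\qquad J_\lambda=x_0(x_0-y_0)+(1-\lambda)\sum_{t\ge1}\gamma^tx_t(x_t-y_t).$$

In particular, $J_0=\sum_{t\ge0}\gamma^tx_t(x_t-\gamma x_{t+1})$. We have

$$N(I-\gamma P)=I-\gamma(1-\lambda)NP,\qquad m^\top=d^\top+(1-\lambda)\sum_{t\ge1}\gamma^td^\top P^t .$$

The Markov property therefore gives, for every function $x$ on the states,

$$x^\top Kx=\mathbb E\bigl[J_\lambda\bigl(x(X_0),x(X_1),\dots\bigr)\bigr], \tag{7}$$

where $(X_t)$ is the chain with transition matrix $P$ and $X_0\sim d$.

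The two thresholds of this paper are

$$c_n(\gamma)=\frac{q-q^n}{1-q^{n+1}},\qquad q=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},$$

$$c_\infty(\gamma,\lambda)=\frac{1-\sigma}{1+(1+2\lambda)\sigma},\qquad \sigma=\sqrt{\frac{1-\gamma}{1-\gamma\lambda^2}} .$$

They satisfy $c_n(\gamma)\uparrow q=c_\infty(\gamma,0)$ and $0<c_\infty(\gamma,\lambda)\le q<\gamma$.

**Proposition 1 (Sharp trajectory inequalities).** *Let $(x_t)$ be a bounded real sequence.*

*(a) $J_\lambda\ge x_0^2/(1+c_\infty(\gamma,\lambda))$. Equality holds for some sequence with $x_0=1$ and $x_t\to0$.*

*(b) If $(x_t)$ takes at most $n$ values, then $J_0\ge x_0^2/(1+c_n(\gamma))$. Equality holds for some sequence with $x_0=1$ that is constant from time $n-1$ on.*

The proof is in Appendix A.3. We treat two classes of problems together:

- **Class I:** at most $n$ states, where $n\ge2$, and $\lambda=0$. Here $c^\star=c_n(\gamma)$.
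- **Class II:** any finite number of states, with $\lambda\in[0,1)$ fixed. Here $c^\star=c_\infty(\gamma,\lambda)$.

In either class, (7) and Proposition 1 yield

$$x^\top Kx\ \ge\ \frac{\|x\|_d^2}{1+c^\star}\ \ge\ \frac{(d^\top x)^2}{1+c^\star}. \tag{8}$$

### 4.2 The threshold of a single problem

By (8), $\Sigma=(K+K^\top)/2$ is positive definite. Define the *critical feature* $\chi=\Sigma^{-1}d$ and the *critical regularization*

$$c_{\rm crit}=d^\top\Sigma^{-1}d-1=\max_{x\ne0}\frac{(d^\top x)^2}{x^\top Kx}-1. \tag{9}$$

The second equality is Cauchy–Schwarz. By (3), $\Sigma\mathbf 1=(d+\nu)/2$, so $\chi=\mathbf 1+\frac12\Sigma^{-1}(d-\nu)$. Expanding $\chi^\top\Sigma\chi$ gives

$$c_{\rm crit}=\tfrac14(d-\nu)^\top\Sigma^{-1}(d-\nu)\ \ge 0.$$

Now $\nu=d$ holds exactly when $f$ is proportional to $d$, that is, when $d^\top P=d^\top$. Also, a constant $\chi$ must equal $\mathbf 1$, because $\mathbf 1^\top\Sigma\chi=1=\mathbf 1^\top\Sigma\mathbf 1$. Thus

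$$c_{\rm crit}=0\iff d^\top P=d^\top\iff\chi=\mathbf 1\iff\chi\text{ is constant}. \tag{10}$$

### 4.3 A chain counterexample for RETD

Take states $0,\dots,n-1$ and two actions. *Advance* moves from $j$ to $\min(j+1,n-1)$, and *reset* moves to $0$. The target policy always advances. The behavior policy advances with probability $\epsilon\in(0,1)$, so its chain is irreducible and aperiodic with $d(0)=1-\epsilon$.

**Proposition 2.** *In either class, every problem has $c_{\rm crit}<c^\star$. The supremum of $c_{\rm crit}$ over the chain problems in the class equals $c^\star$.*

*Proof.* The second inequality in (8) is strict for nonconstant $x$. The first is strict for nonzero constant $x$, since $\mathbf 1^\top K\mathbf 1=1$ and $c^\star>0$. So (9) gives $c_{\rm crit}<c^\star$.

Let $(x_t)$ have $x_0=1$ and be constant from time $n-1$ on, and put $x(j)=x_j$ on the chain. As $\epsilon\to0$, we have $d^\top x\to1$ and, by (7), $x^\top Kx\to J_\lambda$. Hence $\liminf_{\epsilon\to0}c_{\rm crit}\ge1/J_\lambda-1$.

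For Class I, use the extremal sequence of Proposition 1(b). For Class II, set the extremal sequence of Proposition 1(a) to zero from time $n-1$ on, and let $n\to\infty$. These truncations converge uniformly, and $J_\lambda$ is continuous in the supremum norm. ∎

## 5 Theoretical Analysis

An indefinite key matrix does not by itself make an algorithm diverge. We now show that the thresholds above do govern the sampled iterates.

**Assumption 1 (Sampling).** The behavior chain is irreducible, and $\mu(a\mid s)>0$ whenever $\pi(a\mid s)>0$. Given the past, the law of $(R_{t+1},S_{t+1})$ depends only on $(S_t,A_t)$. Rewards have finite variance.

**Assumption 2 (Stepsizes).** The sequence $(\alpha_t)$ is deterministic, positive and non-increasing, with $\sum_t\alpha_t=\infty$. For some $p\in(1,2]$, both $\sum_t\alpha_t^p<\infty$ and $\sup_t\mathbb EF_t^p<\infty$.

Every problem admits such stepsizes. Let $\bar\rho$ be the largest importance ratio. A product of $k$ consecutive ratios has mean one and is at most $\bar\rho^k$, so

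$$\|F_t\|_{L^p}\le\sum_{k\ge0}\bigl(\gamma\bar\rho^{\,1-1/p}\bigr)^k .$$

This is finite for $p$ close to one. Hence every non-increasing, non-summable schedule with $\alpha_t=O(1/t)$ is admissible on every problem.

Chen et al. (2026) state their theorem for all non-increasing Robbins–Monro stepsizes. Assumption 2 is the same condition when the trace has bounded second moments. Without a moment condition their statement fails, however large $c$ is; Appendix B gives an example.

**Theorem 3 (Sharp threshold for RETD).** *Fix $\gamma$ and either class of Section 4.1. Under Assumptions 1 and 2:*

*(a) If $c\ge c^\star$, then on every problem in the class, for all features, rewards and initial points, $z_t$ converges almost surely to an equilibrium of $\dot z=h-Gz$. If $\Phi$ has full column rank, this equilibrium is unique and globally asymptotically stable.*

*(b) If $0\le c<c^\star$, the class contains a problem with two actions, one feature and rewards in $\{-1,1\}$ on which $|\theta_t|\to\infty$ almost surely, for every initial point and every admissible stepsize sequence.*

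In particular, $c=1$ suffices for every $\gamma$, every $\lambda$ and every finite problem. Theorem 3 follows from Proposition 2 and the following classification.

**Theorem 4 (Threshold of a single problem).** *Fix the transition kernel, the two policies, $\gamma$ and $\lambda$. Under Assumptions 1 and 2, for every initial point:*

*(a) If $c>c_{\rm crit}$ or $c=c_{\rm crit}=0$, then for all features and rewards, $z_t$ converges almost surely to a solution of $Gz=h$. If $c>c_{\rm crit}$ and $\Phi$ has full column rank, $G$ is positive definite.*

*(b) If $c=c_{\rm crit}>0$, then for $\Phi=\chi$ and suitable rewards, $z_t$ almost surely fails to converge.*

*(c) If $c<c_{\rm crit}$, take $\Phi=\chi$ and $R_{t+1}=r(S_t,A_t)+\tau\varepsilon_{t+1}$. Here $r$ and $\tau>0$ are arbitrary, and the $\varepsilon_t$ are independent fair signs, independent of the states and actions. Then $|\theta_t|\to\infty$ almost surely.*

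By (10), the failure of CETD found by Chen et al. (2026) therefore occurs, for a suitable scalar feature, on every problem with $d^\top P\ne d^\top$.

*Proof sketch.* A finite-dimensional Poisson equation shows that the stepsize-weighted noise series converge. A quadratic Lyapunov function then gives convergence above the threshold. Below it, an indefinite quadratic function shows that each run either converges to a saddle point or escapes to infinity. Flipping one late reward sign destroys convergence, so the first event has probability zero. Appendix A gives the full proof.

The same constants bound the effect of centering on the limit.

**Corollary 5.** *Let $\Phi$ have full column rank and $c>c^\star$. Let $v_c$ be the limiting value estimate of RETD($\lambda$), and let $v_{\rm E}=\Phi(\Phi^\top K\Phi)^{-1}\Phi^\top Kv_\pi$ be the ETD($\lambda$) fixed point. Then*

$$\|v_c-v_{\rm E}\|_d\le\frac{1+c^\star}{c-c^\star}\,\bigl|d^\top(v_\pi-v_{\rm E})\bigr| .$$

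*Proof.* Put $u=\Phi(\Phi^\top K\Phi)^{-1}\Phi^\top d$. The equation $Gz=h$ gives $v_c=v_{\rm E}-\omega u$ and $(1+c-d^\top u)\,\omega=d^\top(v_\pi-v_{\rm E})$. Since $u^\top Ku=d^\top u\le\|u\|_d$, inequality (8) gives $d^\top u\le\|u\|_d\le1+c^\star$. The bound follows. ∎

## 6 Numerical illustrations

The numbers in this section evaluate the formulas above. They are not simulations.

### 6.1 Size of the improvement

| | $\gamma=0.9$ | $\gamma=0.99$ | $\gamma\to1$ |
|---|---|---|---|
| Sufficient bound of Chen et al. (2026) | 9 | 99 | $\infty$ |
| Exact, 2 states, $\lambda=0$ | 0.290 | 0.329 | $1/3$ |
| Exact, 7 states, $\lambda=0$ | 0.512 | 0.717 | $3/4$ |
| Exact, all finite problems, $\lambda=0$ | 0.519 | 0.818 | $1$ |
| Exact, all finite problems, $\lambda=0.9$ | 0.145 | 0.476 | $1$ |

In Baird's counterexample, a target trajectory visits at most two states. By (7) and Proposition 1(b), $c_{\rm crit}\le c_2(0.99)<1/3$ at $\lambda=0$. So with admissible stepsizes, Theorem 4 covers the experimental choice $c=0.5$ of Chen et al. (2026), including the linearly dependent features of that problem.

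### 6.2 Scope and limitations

The thresholds are uniform over features, and a particular feature may need less. For the two-state counterexample of Chen et al. (2026), formula (9) gives $c_{\rm crit}\approx0.0103$, while their feature needs about $0.0084$. Our results concern diminishing stepsizes and make no claim about constant ones.

## 7 Conclusions and future work

The regularization that centered emphatic learning needs stays below one at every horizon. Its exact worst-case value is $c_n(\gamma)$ for RETD on $n$ states, and $c_\infty(\gamma,\lambda)$ for RETD($\lambda$) on arbitrary finite problems.

Two questions remain. The first is a closed form for the worst case at a fixed number of states when $\lambda>0$. The second is which $c$ in the convergent range gives the smallest finite-time error.

## Appendix A. Convergence and Divergence Proofs for RETD($\lambda$)

### A.1 A pathwise ODE framework

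We use the time-block argument of Kushner and Clark (1978). Kouritzin and Sadeghi (2015) give related pathwise results for linear recursions. As in Chetaev's instability method, we allow the Lyapunov function to be indefinite.

**Lemma 6.** *Consider (5) with deterministic coefficients, where $\alpha_t>0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Suppose that $\|G_t\|\le L_t$, that $L\ge1$, and that the series*

$$\sum_t\alpha_t(G_t-G),\qquad\sum_t\alpha_t(L_t-L),\qquad\sum_t\alpha_t(h_t-h) \tag{11}$$

*converge. Let $H$ be symmetric with $HG+G^\top H\succ0$, which forces $G$ to be invertible. Put $V(u)=u^\top Hu$, $z^*=G^{-1}h$ and $u_t=z_t-z^*$.*

*(a) Either $u_t\to0$, or else $\|u_t\|\to\infty$ and $\limsup_tV(u_t)/\|u_t\|^2\le0$.*

*(b) There is a time $t_0$, not depending on $(h_t)$, with the following property. No solution of $\zeta_{k+1}=(I-\alpha_kG_k)\zeta_k$ started at a time $t\ge t_0$ with $V(\zeta_t)<0$ tends to zero.*

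*Proof.* Scale $H$ so that $HG+G^\top H\succeq2I$. Weighted averaging in (11) gives $\|G\|\le L$. With $g_t=h_t-G_tz^*$, we have

$$u_{t+1}=u_t+\alpha_t(g_t-G_tu_t),\qquad \eta_t:=\sup_{j\ge t}\Bigl\|\sum_{k=t}^j\alpha_kg_k\Bigr\|\to0 .$$

Fix $0<T\le1/(12L)$. Choose $t_0$ so that for $t\ge t_0$ we have $\alpha_t\le T^2$, and all partial sums starting at $t$ of the first two series in (11) have norm at most $T^2$. For such $t$, let $t^+$ be the least index with $\sum_{k=t}^{t^+-1}\alpha_k\ge T$. Summing over this block,

$$\sum_k\alpha_kL_k\le3LT,\qquad\Bigl\|\sum_k\alpha_kG_k-TG\Bigr\|\le2LT^2 .$$

The oscillation $D=\max_{t\le j\le t^+}\|u_j-u_t\|$ satisfies $D\le\eta_t+3LT(\|u_t\|+D)$. Therefore

$$D\le2\eta_t+6LT\|u_t\|. \tag{12}$$

Writing $G_ku_k=G_ku_t+G_k(u_k-u_t)$ within the block gives

$$\|u_{t^+}-(I-TG)u_t\|\le2\eta_t+20L^2T^2\|u_t\| .$$

Expand $V$ and use $\eta_t\|u_t\|\le T^2\|u_t\|^2+T^{-2}\eta_t^2$. For a constant $C$ depending only on $L$ and $\|H\|$,

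$$V(u_{t^+})\le V(u_t)-(2T-CT^2)\|u_t\|^2+CT^{-2}\eta_t^2. \tag{13}$$

Take $T$ small enough that $CT\le1$ and $a:=T/\|H\|<1$. Let $t_{k+1}=t_k^+$ and $V_k=V(u_{t_k})$. Then

$$V_{k+1}\le V_k-a|V_k|+o(1).$$

Taking positive parts shows that $\limsup_k V_k\le0$. There are two cases.

If $V_k\to0$, then (13) gives $u_{t_k}\to0$, and (12) gives $u_t\to0$.

Otherwise $V_k\le-\beta$ infinitely often, for some $\beta>0$. Take such a $k$ beyond which the $o(1)$ term stays below $a\beta/2$. From then on $V_{k+1}\le(1+a/2)V_k$, so $V_k\to-\infty$. By (12), $\|u_t\|\to\infty$ and $\limsup_t V(u_t)/\|u_t\|^2\le C'T$, where $C'$ depends only on $L$ and $\|H\|$. Whether $u_t\to0$ does not depend on $T$, so letting $T\to0$ proves (a).

For (b), inequality (13) holds for $\zeta$ with $\eta_t=0$. Hence $V$ is non-increasing along the blocks starting at $t$, and it stays at most $V(\zeta_t)<0$ there. ∎

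### A.2 Application to RETD($\lambda$)

The next lemma uses the Poisson-equation method of Benveniste et al. (1990). Nguyen et al. (2026) study the pairing of $p$-th moments with $p$-th power summable stepsizes for martingale noise.

**Lemma 7.** *Let Assumptions 1 and 2 hold. Let $Z_t$ be an affine function of $w_t$ whose coefficients are fixed functions of $(S_t,A_t,R_{t+1},S_{t+1})$, growing at most linearly in $R_{t+1}$. Then the mean $\bar Z=\lim_{k}k^{-1}\sum_{t<k}\mathbb EZ_t$ exists, and $\sum_t\alpha_t(Z_t-\bar Z)$ converges almost surely.*

*Proof.* It suffices to treat scalar $Z_t$. The process $Y_t=(S_t,F_t,e_t)$ is Markov; call its transition operator $\mathcal P$. Let $\mathcal V$ be the finite-dimensional space of functions

$$\psi(s,F,e)=\psi_0(s)+F\psi_1(s)+e^\top\psi_2(s).$$

By (1), $\mathcal P$ maps $\mathcal V$ into itself. It is block triangular in $(\psi_0,\psi_1,\psi_2)$. The diagonal blocks are the behavior transition matrix, $\gamma P$, and copies of $\gamma\lambda P$. So $1$ is an algebraically simple eigenvalue, and $\mathcal V=\mathbb R1\oplus(I-\mathcal P)\mathcal V$.

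The conditional expectation of $Z_t$ given the history up to $S_t$ is $g(Y_t)$ for some $g\in\mathcal V$. Write $g=\bar Z+\psi-\mathcal P\psi$, with $\bar Z$ constant and $\psi\in\mathcal V$. Then

$$Z_t-\bar Z=\Delta_{t+1}+\psi(Y_t)-\psi(Y_{t+1}),$$

where $\Delta_{t+1}=Z_t-g(Y_t)+\psi(Y_{t+1})-\mathcal P\psi(Y_t)$ is a martingale difference. By (2) and the assumptions, $\Delta_t$ and $\psi(Y_t)$ are bounded in $L^p$. Taking expectations identifies $\bar Z$ as the stated mean.

For martingale differences $\xi_t$ and $1\le p\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$. So the martingale $\sum_t\alpha_t\Delta_{t+1}$ is bounded in $L^p$ and converges almost surely. The remaining terms, summed up to time $k$, equal

$$\alpha_0\psi(Y_0)-\sum_{t=1}^k(\alpha_{t-1}-\alpha_t)\psi(Y_t)-\alpha_k\psi(Y_{k+1}).$$

The series converges absolutely almost surely, because $\sum_t(\alpha_{t-1}-\alpha_t)\mathbb E|\psi(Y_t)|<\infty$. The last term tends to zero almost surely, because $\sum_k\alpha_k^p\,\mathbb E|\psi(Y_{k+1})|^p<\infty$. ∎

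We now compute the means. Let $\bar f(s)$ be the mean of $F_t\mathbb 1\{S_t=s\}$, and let column $s$ of $\bar E$ be the mean of $e_t\mathbb 1\{S_t=s\}$. Averaging (1) gives $\bar f=d+\gamma P^\top\bar f$, so $\bar f=f$. It then gives $\bar E=\gamma\lambda\bar EP+\Phi^\top M$. Hence

$$\bar E=\Phi^\top MN,\qquad\bar f^\top=\mathbf 1^\top MN. \tag{14}$$

Given the history and $S_t=s$, the conditional means of $\rho_tR_{t+1}$ and $\rho_t(\phi_t-\gamma\phi_{t+1})^\top$ are row $s$ of $r_\pi$ and of $(I-\gamma P)\Phi$. Together with (3) and (14), this proves (6).

By (2), $\|G_t\|\le L_t:=C_0F_t$ for a constant $C_0\ge1$. So all three series in (11) converge almost surely, with $L=C_0/(1-\gamma)$.

### A.3 Proof of the trajectory inequalities

**Proposition 1(a).** We complete squares as in linear-quadratic control. Put $b=(1-\sigma)/(1+\lambda\sigma)>0$, so that $1-b/2=1/(1+c_\infty)$. With $B=1-\lambda^2\sigma^2$, the definition of $\sigma$ gives

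$$\gamma=\frac{1-\sigma^2}{B},\qquad 1-\gamma\lambda^2=\frac{1-\lambda^2}{B},$$

$$b+\gamma\lambda=\frac{(1+\lambda)(1-\sigma)}{B},\qquad 2b-\gamma(1-\lambda)=\frac{(1+\lambda)(1-\sigma)^2}{B}.$$

Comparing the coefficients of $x^2$, $xy$ and $y^2$ then shows that

$$2b(1-\lambda)x(x-y)=(1-\gamma\lambda^2)\bigl(y-(1-\sigma)x\bigr)^2+\gamma\bigl((1-\lambda)x+\lambda y\bigr)^2-y^2 .$$

Apply this to $(x_t,y_t)$, multiply by $\gamma^t$, and sum over $t\ge1$. Since $y_{t-1}=\gamma((1-\lambda)x_t+\lambda y_t)$ and $(y_t)$ is bounded, the last two terms telescope to $y_0^2$. Therefore

$$J_\lambda=\Bigl(1-\frac b2\Bigr)x_0^2+\frac{(y_0-bx_0)^2}{2b}+\frac{1-\gamma\lambda^2}{2b}\sum_{t\ge1}\gamma^t\bigl(y_t-(1-\sigma)x_t\bigr)^2, \tag{15}$$

which proves the inequality.

For equality, let $\xi=(1+\lambda\sigma)/(1+\sigma)\in(0,1)$. Take $x_0=1$ and $x_t=\xi^t/(1+\lambda\sigma)$ for $t\ge1$. Since $\gamma\xi=(1-\sigma)/(1-\lambda\sigma)$, summing the geometric series gives $y_t=b\xi^t$ for all $t\ge0$. Every term of (15) after the first then vanishes. ∎

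**Proposition 1(b).** Define $\kappa_1=1$ and $\kappa_{k+1}=1-\gamma/(4\kappa_k)$. Since $\gamma=4q/(1+q)^2$, induction gives

$$\kappa_k=\frac{1-q^{k+1}}{(1+q)(1-q^k)}=\frac1{1+c_k(\gamma)}>0 .$$

For all real $x,y$,

$$x^2-\gamma xy+\gamma\kappa_ky^2=\kappa_{k+1}x^2+\gamma\kappa_k\Bigl(y-\frac{x}{2\kappa_k}\Bigr)^2. \tag{16}$$

Fix a nonempty set $\mathcal X\subset\mathbb R$ with at most $n$ elements. Let $W(x)$ be the infimum of $J_0$ over sequences in $\mathcal X$ starting at $x$. It is finite and satisfies

$$W(x)=x^2+\gamma\min_{y\in\mathcal X}\{W(y)-xy\}.$$

Let $\Gamma(x)$ be a minimizer. We use the monotone-selection argument of Topkis (1978). Adding the optimality inequalities at $x$ and $x'$ gives

$$(x'-x)\bigl(\Gamma(x')-\Gamma(x)\bigr)\ge0 .$$

So $\Gamma$ is non-decreasing, each of its orbits is monotone, and $\Gamma^{n-1}(x)$ is a fixed point of $\Gamma$.

At a fixed point $y$, the equation for $W$ gives $W(y)=y^2=\kappa_1y^2$. By (16), $W(\Gamma(x))\ge\kappa_k\Gamma(x)^2$ implies $W(x)\ge\kappa_{k+1}x^2$. Going back $n-1$ steps along the orbit yields $W(x)\ge\kappa_nx^2$.

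For equality, take $x_0=1$ and $x_{j+1}=x_j/(2\kappa_{n-1-j})$ for $0\le j\le n-2$, and keep the sequence constant afterwards. The constant tail has cost $\kappa_1x_{n-1}^2$, and the last square in (16) vanishes at each earlier step. Hence $J_0=\kappa_n$. ∎

### A.4 Conclusion of the proofs

**Theorem 4(a).** For $z=(\theta,\omega)$, equations (6) and (9) give

$$z^\top Gz=(\Phi\theta+\omega\chi)^\top\Sigma(\Phi\theta+\omega\chi)+(c-c_{\rm crit})\omega^2\ \ge0 .$$

Let $\mathcal N$ be the subspace on which this form vanishes. If $c>c_{\rm crit}$, then $\mathcal N=\ker\Phi\times\{0\}$, which is trivial when $\Phi$ has full column rank. If $c=c_{\rm crit}=0$, then (10) gives $\mathcal N=\{z:\Phi\theta=-\omega\mathbf 1\}$.

In both cases $\mathcal N$ is orthogonal to $(\phi_t,1+c)$ and, by (2), to $w_t$. So $h_t$ and the columns of $G_t$ lie in $\mathcal N^\perp$, as do their means.

Let the columns of $Q$ be an orthonormal basis of $\mathcal N^\perp$. Then $z_t=z_0+Q\tilde z_t$, where $\tilde z_t$ obeys (5) with coefficients $Q^\top G_tQ$ and $Q^\top(h_t-G_tz_0)$. These inherit (11), and $Q^\top GQ$ is positive definite. Apply Lemma 6(a) with $H=I$. Its second alternative is impossible, so $z_t$ converges to a point $z$ with $Q^\top(h-Gz)=0$. As $h-Gz\in\mathcal N^\perp$, we conclude that $Gz=h$. ∎

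In the remaining two parts $\Phi=\chi$, which is nonconstant by (10), and

$$G=\begin{bmatrix}1+c_{\rm crit}&1+c_{\rm crit}\\1+c_{\rm crit}&1+c\end{bmatrix},\qquad h=\begin{bmatrix}\chi^\top Kv_\pi\\ \mathbf 1^\top Kv_\pi\end{bmatrix}.$$

**Theorem 4(b).** Since $K$ is invertible, we can choose rewards with $Kv_\pi=\chi-\mathbf 1$. The two rows of $G$ coincide, while the entries of $h$ differ by $\|\chi-\mathbf 1\|^2>0$. So $Gz=h$ has no solution.

Suppose $z_t\to z$ on a path where the series (11) converge. Sum (5) over $t<k$ and divide by $\sum_{t<k}\alpha_t$. The contribution of $G_t(z_t-z)$ vanishes as $k\to\infty$, because the weighted averages of $L_t$ are bounded. We obtain $Gz=h$, a contradiction. ∎

**Theorem 4(c).** Now $G$ is symmetric with negative determinant. Let $v_+,v_-$ be orthonormal eigenvectors for its positive and negative eigenvalues, and let $z^*=G^{-1}h$.

*Step 1: rewards excite the unstable direction infinitely often.* Write $v_-=(a_1,a_2)$ and $x=a_1\chi+a_2\mathbf 1$. Then $x\neq0$, since $\chi$ is nonconstant. By (14), the mean of

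$$Z_t=\rho_t\mathbb 1\{S_t=s\}\,v_-^\top w_t$$

is entry $s$ of $x^\top MN$. As $MN$ is invertible, we can fix $s$ with $\bar Z\ne0$.

By (2), $\|w_t\|\le C_1F_t$ for a constant $C_1$. Choose $0<\beta<(1-\gamma)|\bar Z|/C_1$. Call $t$ *good* if $\rho_t>0$ and $|v_-^\top w_t|\ge\beta\|w_t\|$.

If only finitely many times were good, then eventually $|Z_t|\le\beta C_1\rho_tF_t$. By Lemma 7, the $\alpha$-weighted averages of $Z_t$ and $\rho_tF_t$ converge almost surely to $\bar Z$ and $1/(1-\gamma)$. This would contradict the choice of $\beta$. So almost surely there are infinitely many good times.

*Step 2: convergence to $z^*$ has probability zero.* This is an instance of nonconvergence to unstable equilibria (compare Pemantle, 1990). Our noise may be unbounded, so we argue directly. Take

$$H=v_+v_+^\top-2\beta^{-2}v_-v_-^\top .$$

Then $HG+G^\top H\succ0$, and $V(w_t)<0$ at every good time.

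Condition on a state–action trajectory that has infinitely many good times and for which the first two series in (11) converge. This fixes every $G_t$ and $w_t$, and the time $t_0$ of Lemma 6(b). Let $E$ be the set of sign sequences for which $z_t\to z^*$. Let $E^{(t)}$ be its image when $\varepsilon_{t+1}$ is flipped.

That flip changes $z_{t+1}$ by $\pm2\tau\alpha_t\rho_tw_t$. The difference between the two runs then follows the homogeneous recursion. For good $t\ge t_0$, Lemma 6(b) shows that this difference does not tend to zero. Thus $E\cap E^{(t)}=\emptyset$. Flips preserve the law of the signs, so

$$\Pr(E\,\triangle\,E^{(t)})=2\Pr(E)\quad\text{for infinitely many }t .$$

Given $\epsilon>0$, choose an event $E'$ depending on finitely many signs with $\Pr(E\triangle E')<\epsilon$. Late flips leave $E'$ unchanged, so $\Pr(E\triangle E^{(t)})<2\epsilon$ for all large $t$. Hence $\Pr(E)=0$. Integrating over trajectories gives $\Pr(z_t\to z^*)=0$.

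*Step 3: the value parameter diverges.* Apply Lemma 6(a) with $H=G$, for which $HG+G^\top H=2G^2\succ0$. By Step 2, almost surely $u_t=z_t-z^*$ satisfies

$$\|u_t\|\to\infty,\qquad\limsup_t\frac{u_t^\top Gu_t}{\|u_t\|^2}\le0 .$$

Since $G_{22}=1+c>0$, the direction of $u_t$ eventually stays bounded away from the $\omega$-axis. Therefore $|\theta_t|\to\infty$. ∎

**Theorem 3.** If $c\ge c^\star$, Proposition 2 gives $c>c_{\rm crit}$ on every problem in the class, and Theorem 4(a) applies. For full-rank $\Phi$, positive definiteness of $G$ gives uniqueness and global asymptotic stability.

If $c<c^\star$, Proposition 2 supplies a chain problem with $c<c_{\rm crit}$. Apply Theorem 4(c) with $r=0$ and $\tau=1$. ∎

## Appendix B. Why the Stepsize Assumption Involves the Trace

Take one state, $\phi=1$, $\gamma=0.9$ and $\lambda=0$. The behavior policy is uniform over two actions, and the target policy always takes the first. Rewards are independent fair signs. Let $\alpha_t=(t+1)^{-2/3}$, which is decreasing, non-summable and square-summable.

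For each $k\ge1$, place $\lfloor2^k/k\rfloor$ disjoint blocks of length $k$ in $[2^k,2^{k+1})$. Each block consists only of the first action with probability $2^{-k}$. These events are independent and their probabilities have infinite sum, so infinitely many occur almost surely. At the last step $t$ of such a block,

$$\alpha_t\rho_tF_t\ge2^{-2(k+1)/3}\cdot2\cdot1.8^{\,k-1},$$

which tends to infinity with $k$.

Given the actions and the earlier rewards, $|\delta_t|=|R_{t+1}-0.1\,\theta_t|\ge1$ with probability at least $1/2$. By the conditional Borel–Cantelli lemma, this happens at infinitely many of those steps. Hence

$$\omega_{t+1}-\bigl(1-(1+c)\alpha_t\bigr)\omega_t=\alpha_t\rho_tF_t\delta_t$$

is almost surely unbounded. So $(\omega_t)$ is almost surely unbounded, for every $c\ge0$.
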